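\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\M}{M}

\title[The slices of Jaccard space]{A threshold between $n/5$ and $n/4$ for the slices of Jaccard space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kjos-Hanssen showed that the subsets of an $n$-set are resolved in the Jaccard metric by $(2+o(1))n/\log_2 n$ landmarks, and that the middle slice alone requires this many. We ask which other slices do. Equivalently, when does knowing that exactly $m$ of $n$ coins are counterfeit lower the leading constant in non-adaptive, error-free coin weighing?

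For $m=\lfloor pn\rfloor$, random weighings lower the constant when $p<0.1135$. We show that it can be lowered for every fixed $p<1/5$, and that it cannot for $1/4\le p\le1/2$. Both statements also hold for the metric dimension of the Johnson graph $J(n,m)$. The range $1/5\le p<1/4$ remains open. For every $p<1/5$, the construction also gives $n$ positive integers below $2^{(1-c)n}$, with $c=c(p)>0$, whose subsets of size at most $pn$ have distinct sums. Finally, we prove the conjecture of Drera and Spiga that $J(n,3)$ has metric dimension $(8/13+o(1))n$.
\end{abstract}

\maketitle

\section{Introduction}

Fix a set $X$ with $n$ elements and write $\binom Xm$ for its $m$-th \emph{slice}, the family of $m$-element subsets. All logarithms are binary. For $a\in\binom Xm$ and a fixed landmark $r\subseteq X$, the Jaccard distance $|a\,\triangle\,r|/|a\cup r|$ and the number $|a\cap r|$ determine each other \cite[Lemma~2.1]{KH}. So a family $D$ of landmarks resolves the slice exactly when it is \emph{detecting} for it, that is, when
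\[
a\longmapsto(|a\cap r|)_{r\in D}
\]
is injective on $\binom Xm$. Let $\M(n,m)$ be the least size of such a family. In the language of coin weighing, $a$ is the set of counterfeit coins and each $r$ is a weighing on a spring scale. The weighings are chosen in advance and must identify every $a$. By complementation we may assume $m\le n/2$.

If the landmarks must themselves lie in the slice, the least number needed is the metric dimension $\beta(J(n,m))$ of the Johnson graph. Thus $\M(n,m)\le\beta(J(n,m))$.

Lladser and Paradise \cite{LP} found the order of magnitude of the metric dimension of the whole Jaccard space. Kjos-Hanssen then found the constant, using the work of Erd\H os and R\'enyi \cite{ER}, Lindstr\"om \cite{Li}, and Cantor and Mills \cite{CM}.

\begin{theorem}[Kjos-Hanssen \cite{KH}]\label{thm:KH}
The metric dimension of the Jaccard space on $2^X$ and the number $\M(n,\lfloor n/2\rfloor)$ are both $(2+o(1))n/\log n$.
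\end{theorem}

So being told that half of the coins are counterfeit is worthless to first order. This note asks for which other proportions $p$ that is so.

Write $h$ for the binary entropy function and let $m=\lfloor pn\rfloor$. In units of $n/\log n$, the entropy argument bounds $\M(n,m)$ from below by $2h(p)$. We know of two upper bounds. One may ignore $m$, which gives $2$. Or one may use random weighings and a union bound, as in \cite{ER,DR}, which for $p\le1/3$ gives
\begin{equation}\label{eq:random}
2\big(h(2p)+2p\big).
\end{equation}
This is less than $2$ only for $p<0.1135\ldots$. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $0<p\le1/2$ and let $m=\lfloor pn\rfloor$.
\begin{enumerate}
\item If $p<1/5$, there is $c=c(p)>0$ such that for all large $n$,
\[
\M(n,m)\le\beta(J(n,m))\le(2-c)\frac n{\log n}.
\]
\item If $p\ge1/4$, then $\M(n,m)$ and $\beta(J(n,m))$ are both $(2+o(1))n/\log n$.
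\end{enumerate}
\end{theorem}

Since $\M(n,m)$ is nondecreasing in $m\le n/2$, there is a threshold density above which a slice is as hard as the whole space. The theorem places it in $[1/5,1/4]$. We have not been able to determine it exactly. Part (2) is a short consequence of Plotkin's bound and Lindstr\"om's construction; the substance is in part (1). For comparison, the general upper bound of Bailey et al.\ \cite{Bailey} is $\beta(J(n,m))\le m(n+1)/(m+1)$.

Our constant $c(p)$ is small. Below density $1/6$ we also prove an explicit bound.

\begin{theorem}\label{thm:explicit}
Put $g(\delta)=\delta+(1-\delta)\,h\big(\frac{\delta}{1-\delta}\big)$. For fixed $0<p\le1/6$,
\[
\M(n,\lfloor pn\rfloor)\le\big(2g(2p)+o(1)\big)\frac n{\log n}.
\]
\end{theorem}

By strict concavity of $h$, this is smaller than \eqref{eq:random} throughout its range. Where \eqref{eq:random} reaches $2$, it is about $1.80$. Together, the two theorems improve on both earlier upper bounds at every density $0<p<1/5$.

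The construction also applies to a variant of Erd\H os's distinct subset sums problem proposed by Costa, Dalai and Della Fiore \cite{CDD}.

\begin{theorem}\label{thm:integers}
For every $0<p<1/5$ there is $c>0$ such that, for all large $n$, some set of $n$ positive integers below $2^{(1-c)n}$ has distinct sums over all its subsets of size at most $pn$. For $p\ge1/4$ there is no such $c$.
\end{theorem}

The probabilistic bound of \cite{CDD} gives an exponential saving for $p<0.1135\ldots$. The counting argument behind Theorem~\ref{thm:explicit}, which is familiar from the theory of arithmetic codes \cite{vL}, stops at $1/6$.

Here is the idea of Theorem~\ref{thm:main}(1). Two sets with the same weighings differ by a vector with entries $0,\pm1$, and we want all such vectors to have large support. A binary code would achieve this, but a scale reports integers, and recording the carry of every parity check costs more than the code saves. We therefore use few congruences, about two for each long block of coins, and absorb their carries with extra coins. The blocks exploit the fact that every signed binary expansion of $1/5$ has at least half of its digits nonzero on average. A code over $\F_5$ makes nearly four fifths of the blocks behave in this way, which gives relative support nearly $\frac12\cdot\frac45=2\cdot\frac15$.

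This property of $1/5$ is a small case of the Mandelbaum--Barrows arithmetic codes (see \cite{vL}). In a related setting, Dalai and Polyanskiy \cite{DP} used short codes over $\Z/5\Z$ to improve on random coding for typewriter channels. Our weighings are built from Lindstr\"om's M\"obius-function argument.

\section{Preliminaries}

\subsection{Signed vectors}

A \emph{signed vector} is an element $z\in\{-1,0,1\}^X$, and its \emph{weight} is its number of nonzero entries. Write $z(r)=\sum_{x\in r}z_x$. We say that $z$ \emph{escapes} $D$ if $z(r)=0$ for every $r\in D$. The next lemma is standard; compare \cite[Lemma~5]{Bailey}.

\begin{lemma}\label{lem:signed}
Let $m\le n/2$. A family $D$ is detecting for $\binom Xm$ if and only if no nonzero signed vector $z$ with $z(X)=0$ and weight at most $2m$ escapes $D$.
\end{lemma}

\begin{proof}
Two $m$-sets that are not separated by $D$ differ by such a vector. Conversely, suppose that $z$ has $j\le m$ entries of each sign. There are $n-2j\ge m-j$ zero entries. Adding the same $m-j$ of these points to the positive and to the negative part of $z$ gives two $m$-sets with difference $z$.
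\end{proof}

In particular, $\M(n,m)$ is nondecreasing in $m\le n/2$.

\subsection{Weighing linear forms}

A \emph{form} is a function $E(z)=\sum_{x\in X}a_xz_x$ with nonnegative integer coefficients. It is \emph{$R$-bounded} if $\sum_xa_x<R$. In that case $|E(z)|<R$ for every signed vector $z$.

Let $S$ be a nonempty subset of $[\mu]=\{1,\dots,\mu\}$ and let $0\le a\le2^{|S|-1}$ be an integer. Choose $a$ of the sets $U\subseteq S$ for which $|S\setminus U|$ is even. For $U\subseteq[\mu]$, let $f_{S,a}(U)$ be $1$ if $U\cap S$ was chosen and $0$ otherwise. Then
\begin{equation}\label{eq:mobius}
\sum_{U\subseteq S'}(-1)^{|S'\setminus U|}f_{S,a}(U)=
\begin{cases}a&\text{if }S'=S,\\0&\text{if }S'\not\subseteq S.\end{cases}
\end{equation}
In the second case the terms cancel in pairs on toggling an element of $S'\setminus S$.

The first consequence is Lindstr\"om's theorem \cite{Li}; see also \cite{Bsh}.

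\begin{lemma}\label{lem:lind}
Fix an integer $R\ge2$. As $N\to\infty$, there is a $0/1$ matrix $A$ with $N$ columns and at most $(2+o(1))N\log R/\log N$ rows such that $Av\ne0$ for every nonzero $v\in\Z^N$ with all $|v_i|<R$.
\end{lemma}

\begin{proof}
Index the rows by the subsets of $[\mu]$. Take as columns all $f_{S,R^j}$ with $S\neq\emptyset$, $j\ge0$ and $R^j\le2^{|S|-1}$. There are at least $(\mu/2-1)2^\mu/\log R$ columns.

Suppose that $Av=0$ with $v\ne0$, and take $S$ maximal such that some $v_{S,j}$ is nonzero. By \eqref{eq:mobius}, the alternating sum of the rows $U\subseteq S$ gives $\sum_jR^jv_{S,j}=0$. This is impossible when all $|v_{S,j}|<R$.

For general $N$, take $\mu=\lfloor\log N-2\log\log N\rfloor$, place enough copies of this matrix along a diagonal, and delete surplus columns. This uses at most $2N\log R/(\mu-2)+2^\mu$ rows.
\end{proof}

That argument is triangular: the equation for $S$ is usable only when the variables of all larger sets vanish. Our equations will have many nonzero solutions, so we need to recover each of them regardless of the others. Truncating the construction to one level does this.

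\begin{lemma}\label{lem:diag}
For every $Q\ge1$ and $\eta>0$ there are arbitrarily large $T$ with the following property. Any $T$ forms with disjoint supports and coefficients at most $Q$ are linear combinations of at most $(1+\eta)T$ functions $z\mapsto z(r)$, where each $r$ lies in the union of the supports.
\end{lemma}

\begin{proof}
Fix $d$ with $2^{d-1}\ge Q$. For large $\mu$, the number of subsets of $[\mu]$ of size at most $d$ is at most $(1+\eta)T$, where $T=\binom\mu d$. Index the forms as $E_S$ with $|S|=d$. For $|U|\le d$ define $r_U$ as follows: a point with coefficient $a>0$ in $E_S$ belongs to $r_U$ if and only if $f_{S,a}(U)=1$. Points outside all supports are not used. Distinct $d$-sets are incomparable, so \eqref{eq:mobius} gives
\[
E_S(z)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}z(r_U).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:transfer}
Fix an integer $R\ge2$. Let $E_1,\dots,E_N$ be $R$-bounded forms with disjoint supports. There is a family $D$ of at most $(2+o(1))N\log R/\log N$ subsets of the union of the supports such that every signed vector $z$ escaping $D$ satisfies $E_i(z)=0$ for all $i$. The $o(1)$ term depends only on $N$ and $R$.
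\end{lemma}

\begin{proof}
Fix $\eta>0$ and take $T$ from Lemma~\ref{lem:diag} with $Q=R$. After adding zero forms, index the forms as $E_{t,j}$ with $t\le T$ and $j\le\lceil N/T\rceil$. Let $A$ be the matrix of Lemma~\ref{lem:lind} with $\lceil N/T\rceil$ columns.

For each row $i$ of $A$, the $T$ forms $\sum_jA_{ij}E_{t,j}$ have disjoint supports and coefficients at most $R$. Put into $D$ the sets that Lemma~\ref{lem:diag} provides for them. In total,
\[
|D|\le(1+\eta)(2+o(1))N\log R/\log N.
\]
If $z$ escapes $D$, then for each $t$ the vector $(E_{t,j}(z))_j$ lies in the kernel of $A$. Its entries are less than $R$ in absolute value, so it is zero. As $\eta$ was arbitrary, the lemma follows.
\end{proof}

\subsection{Codes with sparse checks}

We use the fact that Gallager's low-density parity-check codes \cite{Gal} approach the Gilbert--Varshamov bound over every finite field; see \cite{MRRSW} for a proof. Only the following case is needed.

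\begin{theorem}[\cite{Gal,MRRSW}]\label{thm:ldpc}
For every $\varepsilon>0$ there are integers $w>t\ge1$ with the following property. For every sufficiently large multiple $B$ of $w$ there is a matrix $P$ over $\F_5$ with $B$ columns such that:
\begin{enumerate}
\item the rows fall into $t$ classes, each consisting of $B/w$ rows with disjoint supports of size $w$;
\item every nonzero $u\in\F_5^B$ with $Pu=0$ has at least $(4/5-\varepsilon)B$ nonzero entries.
\end{enumerate}
\end{theorem}

\section{The lower bound}

The entropy argument of \cite{KH} is applied to a random member of the slice. We apply it to a random subset of $X$ and use Plotkin's bound \cite{Pl} to control what the weighings leave undetermined.

\begin{theorem}\label{thm:lower}
For $n\ge4$ and $\lfloor n/4\rfloor\le m\le n/2$,
\[
\M(n,m)\ge\frac{2\big(n-2\log(n+1)\big)}{\log\big(\frac{\pi e}2n+\frac{\pi e}6\big)}.
\]
\end{theorem}

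\begin{proof}
Let $D$ be detecting for $\binom Xm$. By Lemma~\ref{lem:signed}, two different subsets of $X$ with the same size and the same weighings differ in at least $2m+2>n/2$ points. Their $\pm1$ vectors thus have negative inner product. A set of vectors in $\mathbb R^n$ with pairwise negative inner products has at most $n+1$ members. Hence at most $(n+1)^2$ subsets of $X$ share the same weighings.

For a uniformly random $a\subseteq X$, the Shannon entropies therefore satisfy
\[
n\le2\log(n+1)+\sum_{r\in D}H(|a\cap r|).
\]
An integer-valued variable of variance $\sigma^2$ has entropy at most $\frac12\log\big(2\pi e(\sigma^2+\frac1{12})\big)$ \cite[Section~2.3]{KH}. Here $\sigma^2\le n/4$, and the bound follows.
\end{proof}

\section{The upper bounds}

\subsection{Signed expansions of fifths}

\begin{lemma}\label{lem:fifths}
Let $\ell\ge3$ be odd and put $q=(4^\ell+1)/5$. Let $z\in\{-1,0,1\}^{2\ell}$ be nonzero, and suppose that $V=\sum_{j=0}^{2\ell-1}2^jz_j$ is divisible by $q$. Then $1\le|V/q|\le4$, and $z$ has weight at least $\ell$.
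\end{lemma}

\begin{proof}
Write $V=qu$. The powers of two have distinct subset sums, so $V\ne0$. Also $|V|\le4^\ell-1<5q$. This gives $1\le|u|\le4$.

Put $d_i=z_{2i}+2z_{2i+1}$, so that $V=\sum_{i<\ell}4^id_i$ and $|d_i|\le3$. Rotate the digits by
\[
(d_0,\dots,d_{\ell-1})\longmapsto(-d_{\ell-1},d_0,\dots,d_{\ell-2}).
\]
The new string comes from a nonzero signed vector and has value
\[
4V-(4^\ell+1)d_{\ell-1}=q(4u-5d_{\ell-1}).
\]
So it satisfies the hypothesis too, with $u'=4u-5d_{\ell-1}$ in place of $u$.

Suppose that $d_{\ell-1}=0$. Then $u'=4u$, which forces $|u'|=4$. A second rotation gives $|4u'-5d_{\ell-2}|\le4$, whence $|d_{\ell-2}|=3$. Applying this to every rotation, we see that $d_i=0$ implies $|d_{i-1}|=3$, with indices modulo $\ell$. A nonzero digit contributes at least $1$ to the weight of $z$, and a digit $\pm3$ contributes $2$. Hence the weight is at least $\ell$.
\end{proof}

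\subsection{The construction below one fifth}

\begin{definition}
A \emph{system} is a list of forms $E_1,\dots,E_N$ together with integers $R_i\ge2$ such that $E_i$ is $R_i$-bounded. Its \emph{cost} is $\sum_i\log R_i$. A \emph{layer} is a subfamily of forms with disjoint supports and a common value of $R_i$. A \emph{solution} is a signed vector on which all the forms vanish.
\end{definition}

The \emph{trivial system} consists of the $n$ forms $z_x$, each with bound $2$. It has cost $n$ and no nonzero solution.

\begin{theorem}\label{thm:system}
For every $0<\delta<2/5$ there are $\gamma>0$ and $C$ such that, for all large $n$, there is a system on $X$ with the following properties:
\begin{enumerate}
\item it splits into at most $C$ layers, and all $R_i\le C$;
\item its cost is at most $(1-\gamma)n$;
\item it has no nonzero solution of weight at most $\delta n$.
\end{enumerate}
\end{theorem}

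\begin{proof}
\emph{Parameters.} Choose $\varepsilon>0$ with
\begin{equation}\label{eq:eps}
\frac{4/5-\varepsilon}{2(1+\varepsilon)}>\delta.
\end{equation}
Take $w,t$ from Theorem~\ref{thm:ldpc} and put $\rho=1-t/w>0$. For an odd integer $\ell\ge3$ not divisible by $5$, set
\[
q=\frac{4^\ell+1}5,\qquad s=\lceil2\log\ell\rceil,\qquad R=q(2^s+4),\qquad R'=5\cdot2^s+8\ell w.
\]
Since $(5-1)^\ell+1\equiv5\ell\pmod{25}$, the integer $q$ is not divisible by $5$. As $\ell\to\infty$ with $w$ fixed,
\[
\log R=2\ell+s-\log5+o(1),\qquad\log R'=s+\log5+o(1).
\]
Because $\log5>1$, we can fix $\ell$ so large that $s\le\varepsilon\ell$ and
\begin{equation}\label{eq:cost}
\log R+(1-\rho)\log R'\le\nu-\rho,\qquad\text{where }\nu=2\ell+s+(1-\rho)s.
\end{equation}
Note that $\nu\le2\ell(1+\varepsilon)$. None of these parameters depends on $n$.

Let $B$ be the largest multiple of $w$ with $\nu B\le n$, so that $n=\nu B+O(1)$. Let $P$ be the matrix of Theorem~\ref{thm:ldpc}. It has $(1-\rho)B$ rows.

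\emph{The forms.} Partition $X$ as follows. Each column $b$ of $P$ gets a \emph{block} of $2\ell$ points and a \emph{register} of $s$ points. Each row $i$ of $P$ gets a register of $s$ points. This uses $\nu B$ points and leaves $O(1)$.

On each block or register, consider the form with coefficients $1,2,4,\dots$. Call it $V_b$ for block $b$, $Y_b$ for the register of column $b$, and $Y'_i$ for the register of row $i$. Each of these vanishes on a signed vector only if the vector is zero on its support. Let $W_i$ be the form obtained from $\sum_bP_{ib}V_b$ by reducing every coefficient modulo $5$ to $\{0,\dots,4\}$. The system consists of
\[
V_b+qY_b\quad\text{for each column }b,\qquad W_i+5Y'_i\quad\text{for each row }i,
\]
and the form $z_x$ for each leftover point $x$.

The coefficients of $V_b+qY_b$ sum to $(5q-2)+q(2^s-1)<R$. Those of $W_i+5Y'_i$ sum to at most $8\ell w+5(2^s-1)<R'$. We use the bounds $R$, $R'$ and $2$ for the three kinds of forms. The column forms make up one layer, the row forms $t$ layers, and the leftover forms one more. This proves (1). By \eqref{eq:cost} the cost is at most $n-\rho B$, which proves (2) with $\gamma=\rho/(2\nu)$.

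\emph{The solutions.} Let $z$ be a nonzero solution. If $z$ vanished on all blocks, the equations would force it to vanish on all registers and leftover points. So $z$ is nonzero on some block.

The column equations give $V_b(z)=qu_b$ with $u_b\in\Z$. By Lemma~\ref{lem:fifths}, $u_b\not\equiv0\pmod5$ exactly when $z$ is nonzero on block $b$. The row equations give
\[
q\sum_bP_{ib}u_b\equiv W_i(z)\equiv0\pmod5.
\]
As $q$ is invertible modulo $5$, the reduction of $u$ is a nonzero vector in the kernel of $P$. Therefore $z$ is nonzero on at least $(4/5-\varepsilon)B$ blocks. By Lemma~\ref{lem:fifths} again, its weight is at least
\[
(4/5-\varepsilon)B\ell\ \ge\ \frac{4/5-\varepsilon}{2(1+\varepsilon)}\,n-O(1).
\]
By \eqref{eq:eps} this exceeds $\delta n$ for large $n$, which proves (3).
\end{proof}

\begin{remark}[What the registers do]
A register adds $s$ points to $X$ and only slightly more than $s$ to the cost. In return, a congruence modulo $q$ or $5$ can be imposed by an integer equation for essentially $\log q$ or $\log5$ bits. The drawback is that register points need not contribute to the weight of a solution. This loss is negligible for long blocks. It would be fatal for a binary code of low rate, which needs nearly one congruence per point.
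\end{remark}

\subsection{An explicit bound below one sixth}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Fix a positive integer $L$ and $\eta>0$. Take $T\ge2$ from Lemma~\ref{lem:diag} with $Q=2^L$, so large that $T/(T-1)\le1+\eta$. Split $X$ into $B=\lceil n/L\rceil$ blocks of size at most $L$, and let $V_b$ be the form with coefficients $1,2,4,\dots$ on block $b$. Let $\mathcal V\subseteq\Z^B\setminus\{0\}$ be the set of vectors $(V_b(z))_b$ arising from nonzero signed vectors $z$ of weight at most $2pn$.

We first count $\mathcal V$. Every integer has a \emph{non-adjacent form}, a signed binary expansion with no two consecutive nonzero digits. It has the least weight among all signed binary expansions, and it has at most $L+1$ digits if the integer is less than $2^L$ in absolute value (see the chapter on arithmetic codes in \cite{vL}). Pad the non-adjacent forms of the $V_b(z)$ with zeros to length $L+2$ and concatenate them. This encodes a member of $\mathcal V$ by a non-adjacent string of length $n'=(L+2)B$ and weight at most $2pn$. Since $g$ is increasing on $[0,1/3]$,
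\begin{equation}\label{eq:count}
|\mathcal V|\le\sum_{i\le2pn}2^i\binom{n'-i+1}i\le2^{(1+2/L)g(2p)n+o(n)}.
\end{equation}

In a \emph{round}, colour the blocks independently and uniformly by $\Z/T\Z$, and measure the sum of the $V_b$ over each colour. By Lemma~\ref{lem:diag} this takes at most $(1+\eta)T$ weighings. Let $v\in\mathcal V$ have $j$ nonzero entries, and let $\pi(v)$ be the probability that all $T$ sums vanish on $v$. We claim that
\begin{equation}\label{eq:pi}
\pi(v)\le\tfrac12\qquad\text{and}\qquad\pi(v)=O_T\big(j^{-(T-1)/2}\big).
\end{equation}

For the first bound, fix all colours except that of one block with $v_b\neq0$. At most one colour for that block makes all the sums vanish.

For the second, generate the colouring in two steps. Give each block a uniform label $i\in\Z/T\Z$, and then colour it $i$ or $i+1$ by a fair coin. Except with probability at most $Te^{-j/(8T)}$, each label is given to at least $j/(2T)$ blocks with $v_b\ne0$. Fix such labels, and let $S_i$ be the sum of $v_b$ over the blocks with label $i$ and colour $i+1$. The $S_i$ are independent. The vanishing of the sum for colour $i$ prescribes $S_i-S_{i-1}$, so given $S_0$ all the other $S_i$ are prescribed. By the Erd\H os--Littlewood--Offord inequality \cite{Er}, each takes a prescribed value with probability $O(\sqrt{T/j})$. This proves \eqref{eq:pi}.

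Now use $k$ independent rounds, where
\[
k=\left\lceil(1+\eta)\,\frac{2(1+2/L)g(2p)\,n}{(T-1)\log n}\right\rceil.
\]
Only $2^{O(n/\log^2n)}$ members of $\mathcal V$ have $j\le n/\log^3n$, and each survives all rounds with probability at most $2^{-k}$. Every other member has $\pi(v)\le n^{-(T-1)/2+o(1)}$. By \eqref{eq:count}, the expected number of survivors tends to $0$. So by Lemma~\ref{lem:signed} some choice of rounds is detecting, and
\[
\M(n,\lfloor pn\rfloor)\le(1+\eta)Tk\le\big((1+\eta)^3(1+2/L)\cdot2g(2p)+o(1)\big)\frac n{\log n}.
\]
Finally let $\eta\to0$ and $L\to\infty$.
\end{proof}

\subsection{Moving the landmarks into the slice}

\begin{lemma}\label{lem:pad}
Let $n\ge3$ and $1\le b\le m\le n/2$. Let $D$ be detecting for $\binom Xm$. Suppose that every member of $D$ lies in one of $K$ given sets, each of size at most $b$. Then
\[
\beta(J(n,m))\le|D|+K+b.
\]
\end{lemma}

\begin{proof}
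Fix a $b$-set $Z\subseteq X$ and an $(m-1)$-set $F$ disjoint from it. For each given set $Y$, fix an $(m-b)$-set $F_Y$ disjoint from $Y\cup Z$. Use the following $m$-sets as landmarks:
\begin{itemize}
\item $F\cup\{x\}$ for each $x\in Z$;
\item $F_Y\cup Z$ for each given set $Y$;
\item $F_Y\cup(r\setminus Z)\cup Z_r$ for each $r\in D$, where $Y$ is one given set containing $r$ and $Z_r\subseteq Z$ has size $b-|r\setminus Z|$.
\end{itemize}
Let $z$ be a difference of two $m$-sets that escapes these landmarks. The first kind shows that $z$ takes a constant value $\alpha\in\{-1,0,1\}$ on $Z$. The second gives $z(F_Y)=-\alpha b$. The third then gives $z(r)=\alpha|r|$ for every $r\in D$.

If $\alpha\ne0$, then $z$ equals $\alpha$ on the union of $D$. That union omits at most one point, by Lemma~\ref{lem:signed}, and this contradicts $z(X)=0$. So $\alpha=0$. Then $z$ escapes $D$, and hence $z=0$.
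\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:integers}, and a small case}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $p<1/5$, take the system of Theorem~\ref{thm:system} with $\delta=2p$. If $p\ge1/4$, take the trivial system and put $\gamma=0$. In both cases the cost is at most $(1-\gamma)n$.

Cut each layer into groups of $N=\lfloor n/\log^3n\rfloor$ forms, completing its last group with zero forms. This raises the cost by $o(n)$. Apply Lemma~\ref{lem:transfer} to each group, and let $D$ be the union of the resulting families. Since $\log N\sim\log n$ and the $R_i$ are bounded,
\[
|D|\le(2+o(1))\frac{(1-\gamma)n}{\log n}.
\]
Every signed vector escaping $D$ is a solution of the system. So $D$ is detecting for $\binom Xm$ by Lemma~\ref{lem:signed}.

There are $O(\log^3n)$ groups, each supported on $O(n/\log^3n)$ points. Lemma~\ref{lem:pad} with $b=\lfloor n/\log^2n\rfloor$ gives $\beta(J(n,m))\le|D|+o(n/\log n)$. This proves (1) and the upper bound in (2). The lower bound in (2) is Theorem~\ref{thm:lower}.
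\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integers}]
For $p<1/5$, take the system of Theorem~\ref{thm:system} with $\delta=2p$ and put
\[
E=\sum_{i=1}^NR_1\cdots R_{i-1}E_i.
\]
The coefficients of $E$ sum to less than $R_1\cdots R_N\le2^{(1-\gamma)n}$. Suppose that $E(z)=0$ for a signed vector $z$. Then $R_1$ divides $E_1(z)$, so $E_1(z)=0$, and inductively all $E_i(z)=0$. Thus $E$ vanishes on no nonzero signed vector of weight at most $2pn$. Its coefficients are therefore positive and distinct, and they form the required set.

For $p\ge1/4$, the first paragraph of the proof of Theorem~\ref{thm:lower} shows that at most $(n+1)^2$ subsets have the same sum. So the largest element is at least $2^{n-O(\log n)}$.
\end{proof}

We close with a slice at the other extreme. The values of $\beta(J(n,m))$ are known for $m\le2$ (see \cite{Bailey}). For $m=3$, Drera and Spiga \cite[Theorem~1.3]{DS} proved
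\[
\frac{36n-50}{59}\le\beta(J(n,3))\le\frac{8n}{13}+24,
\]
and conjectured that $8/13$ is the correct coefficient. We confirm this by continuing their analysis of forbidden configurations with a discharging argument.

\begin{theorem}\label{thm:three}
For $n\ge6$ we have $\beta(J(n,3))\ge8(n-2)/13$. Hence $\beta(J(n,3))=8n/13+O(1)$.
\end{theorem}

\begin{proof}
Let $D$ resolve $J(n,3)$. Form a hypergraph with vertex set $D$ and one edge $\{r\in D:x\in r\}$ for each $x\in X$. Every vertex has degree $3$. By Lemma~\ref{lem:signed} the edges are distinct, and for $j\le3$ two different sets of $j$ edges never cover every vertex equally often. We say that two sets of edges \emph{collide} if they do.

Call a vertex $a$ \emph{marked} if $\{a\}$ is an edge. At most one edge is empty. At most one edge is a pair of marked vertices, since for two such edges $uv$ and $u'v'$ the sets $\{uv,u',v'\}$ and $\{u'v',u,v\}$ would collide. Discard these edges, so that at least $n-2$ remain.

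Call an unmarked vertex \emph{attached} if it forms a two-element edge with a marked vertex. Call a two-element edge \emph{plain} if both its vertices are unmarked. The following hold.
\begin{enumerate}
\item[(a)] No vertex lies in two edges $auv$, $au'v'$ that each consist of three marked vertices. Otherwise $\{auv,u',v'\}$ and $\{au'v',u,v\}$ collide.
\item[(b)] No vertex $v$ lies in two edges $va$, $va'$ with $a,a'$ marked. Otherwise $\{va,a'\}$ and $\{va',a\}$ collide.
\item[(c)] No vertex $v$ has plain edges to two attached vertices $b,b'$. Otherwise take edges $ba$, $b'a'$ with $a,a'$ marked. Then $\{vb,b'a',a\}$ and $\{vb',ba,a'\}$ collide.
\end{enumerate}

Let each edge give charge to its vertices as in Table~\ref{tab:charge}. Every edge gives at least $24$ in total.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
edge & to each marked vertex & to each unmarked vertex\\
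\midrule
singleton & 24 & --\\
pair with one marked vertex & 7 & 17\\
plain pair & -- & 12\\
triple of marked vertices & 8 & --\\
any other triple & 7 & 10\\
four or more vertices & 6 & 6\\
\bottomrule
\end{tabular}
\medskip
\caption{The charges in the proof of Theorem~\ref{thm:three}.}
\label{tab:charge}
\end{table}

By (a), a marked vertex receives at most $24+8+7=39$. An unmarked vertex that is not attached receives at most $36$. By (b), an attached vertex receives at most $17+12+10=39$, unless it lies in two plain edges, in which case it receives $41$.

In that last case, (c) shows that one of its two plain neighbours is not attached. Pass a charge of $2$ to that neighbour. By (c) again, no vertex receives two such transfers. Now every vertex holds at most $39$, so $24(n-2)\le39|D|$.
\end{proof}

\section{Concluding remarks}

\begin{question}
Is $\M(n,\lfloor pn\rfloor)=(2+o(1))n/\log n$ for all $1/5\le p\le1/2$? Theorem~\ref{thm:lower} uses only that sets with equal weighings form a binary code. Exponentially large binary codes exist at every relative distance below $1/2$, so a lower bound of this strength for any $p<1/4$ must use more. Conversely, a block that improves on Lemma~\ref{lem:fifths} could raise the value $1/5$.
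\end{question}

\begin{question}
What is the constant below the threshold? As $p\to0$, the upper bound of Theorem~\ref{thm:explicit} is still asymptotically twice the entropy bound. In particular, our results do not settle the question in \cite{KH} about $\M(n,m)$ for $m=o(n)$.
\end{question}

\end{document}
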